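# Intercausal Reasoning with Networks of Uninstantiated Ancestor Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Henrion showed that explaining away in the presence of one uninstantiated cause is governed by the half semi-definiteness of a matrix. We prove that their condition is equivalent to closed-form inequalities on pairs of outcomes. We give a necessary and sufficient condition for an arbitrary network of uninstantiated ancestors, and we determine exactly the networks for which the pairwise inequalities remain necessary. The results extend to indirect evidence for a common effect with any number of outcomes. For the networks just mentioned, deciding explaining away takes quadratically many operations. For general networks it is coNP-hard. For independent ancestors and input length $L$ it takes time $L^{O(\log\log L)}$, which is optimal under the Exponential Time Hypothesis.

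## 1 INTRODUCTION

Two independent causes usually become dependent when something is learned about their common effect. If a train is late, news of a signal failure makes an engine fault less likely. This pattern is known as "explaining away" (Pearl, 1988). Trains are also delayed by snow, by crowds, and by other things that we have not observed and that may depend on one another. A qualitative reasoner needs to know whether the pattern holds whatever the probabilities of these other causes are.

When the other causes are instantiated, the answer is given by *product synergy* (Henrion & Druzdzel, 1991; Wellman & Henrion, 1993). Druzdzel and Henrion (1993) allowed one uninstantiated cause. Their main theorem states that explaining away is then equivalent to a matrix condition, *product synergy II*. To our knowledge this is still the most general criterion available, and it leaves three questions open. First, it is an instance of copositivity, which is coNP-complete in general (Murty & Kabadi, 1987), and only heuristic tests were proposed for it. Second, several uninstantiated causes are handled by merging them into one, which discards their independences. Third, for indirect evidence the theorem gives only a sufficient condition, and only for a binary effect. In this paper we answer all three questions.

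Later work has taken other directions. Nguyen, Dafoe and Ogburn (2019) derive the sign of the dependence induced by conditioning on a common effect or its child, with all variables binary. De Campos and Cozman (2005) treat partly qualitative networks by multilinear programming and prove hardness of inference in whole networks. Our hardness results hold even when the joint distribution of the ancestors is no larger than the input. Carter (2022) points out that qualitative influence is not symmetric for non-binary variables. This does not affect us, because we require the influence to hold for all prior distributions. Borrowed techniques are credited where they are used.

Every variable has finitely many outcomes, and at least two. We keep the notation of Druzdzel and Henrion: $n_a$ is the number of outcomes of $a$, a binary $c$ has outcomes $C>\overline C$, and vectors and matrices are set in bold. We state results for negative intercausal influence. Reversing the order of the outcomes of $b$ gives the positive case.

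Section 2 fixes the setting, and Section 3 shows what is lost by merging ancestors. Section 4 states the results, of which Theorem 3 is the main one. Section 5 applies them to Noisy-MAX gates. The proofs are in the appendix.

## 2 QUALITATIVE PROBABILISTIC NETWORKS

Let $c$ have direct predecessors $a$, $b$, and $x^1,\dots,x^k$. We write $x=(x^1,\dots,x^k)$ and denote the outcomes of this tuple by $x_1,\dots,x_{n_x}$. The *ancestor graph* $G$ consists of $x^1,\dots,x^k$ and all their ancestors. The nodes $a$ and $b$ are roots outside $G$, so that $a$, $b$, and $x$ are independent a priori.

A *quantification* of $G$ assigns an arbitrary conditional probability table to each node of $G$. It produces a vector $\mathbf p$ with $p_i=Pr(x_i)$. *Evidence* is an event $e$ that is independent of $a$, $b$, and $G$ given $c$. Direct observation of an outcome $c_0$ is a special case.

The first definition is due to Wellman (1990).

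**Definition 1 (influence and additive synergy)** *We write $S^+(a,c)$ if $Pr(c\ge c_0|abx)$ is non-decreasing in $a$ for all $c_0$, $b$, $x$. We write $Y^-(\{a,b\},c)$ if, for all $a_1>a_2$, $b_1>b_2$, $c_0$, $x$,*
$$Pr(c\ge c_0|a_1b_1x)+Pr(c\ge c_0|a_2b_2x)\le Pr(c\ge c_0|a_2b_1x)+Pr(c\ge c_0|a_1b_2x).$$
*Reversing the inequalities defines $S^-$ and $Y^+$.*

**Definition 2 (explaining away)** *We write $S^-_G(a,b|e)$ if, for every quantification of $G$, all priors of $a$ and $b$, all $a_1>a_2$ and all $b_0$,*
$$Pr(b\ge b_0|a_1e)\le Pr(b\ge b_0|a_2e)$$
*whenever both sides are defined.*

For $a_1>a_2$ and $b_1>b_2$, put
$$u_i=Pr(e|a_1b_1x_i),\quad v_i=Pr(e|a_2b_2x_i),\quad w_i=Pr(e|a_2b_1x_i),\quad z_i=Pr(e|a_1b_2x_i).$$
We call $\mathbf D=\mathbf u\mathbf v^T-\mathbf w\mathbf z^T$ a *synergy matrix*. There is one for each choice of $a_1>a_2$ and $b_1>b_2$. The inner products of $\mathbf p$ with $\mathbf u,\mathbf v,\mathbf w,\mathbf z$ are denoted by $U,V,W,Z$.

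A square matrix $\mathbf M$ is *half positive semi-definite*, or copositive, if $\mathbf p^T\mathbf M\mathbf p\ge0$ for all $\mathbf p\ge0$.

**Definition 3 (product synergy II)** *We write $X^-(\{a,b\},e)$ if $-\mathbf D$ is half positive semi-definite for every synergy matrix $\mathbf D$.*

The following fact is contained in the proof of Theorem 3 of Druzdzel and Henrion (1993).

**Lemma 1 (cross products)** *$S^-_G(a,b|e)$ holds if and only if*
$$\mathbf p^T\mathbf D\mathbf p=UV-WZ\le0\tag{1}$$
*for every synergy matrix and every quantification of $G$.*

## 3 SEVERAL UNINSTANTIATED ANCESTOR NODES

When $k=1$, every distribution $\mathbf p$ comes from a quantification, so Lemma 1 says that product synergy II is necessary and sufficient. For $k=2$ necessity can fail. Consider the following table.

| $Pr(C\mid abx)$ | $x^1,x^2$ both true | exactly one true | both false |
|---|---|---|---|
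| $AB$ | 1 | 0 | 0 |
| $A\overline B$ or $\overline AB$ | 0.3 | 0.3 | 0.3 |
| $\overline A\,\overline B$ | 0 | 0 | 1 |

Here $WZ=0.09$. If $x^1$ and $x^2$ are independent and true with probabilities $s$ and $t$, then $UV=s(1-s)t(1-t)\le1/16$, and explaining away always occurs. If they are two copies of one fair coin, then $UV=1/4$, and the influence is reversed. The answer therefore depends on the ancestor graph as well as on the table of $c$.

## 4 PAIRWISE PRODUCT SYNERGY

### 4.1 MATRIX HALF POSITIVE SEMI-DEFINITENESS

Druzdzel and Henrion conjectured that every half positive semi-definite matrix is the sum of a positive semi-definite and a non-negative matrix, and they based their tests on this decomposition. The statement is true up to order four (Diananda, 1962). It fails for Horn's matrix, the circulant with first row $(1,-1,1,1,-1)$ (Hall & Newman, 1963). We show that it holds in every order under a spectral condition that all synergy matrices meet.

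**Theorem 1 (half positive semi-definiteness)** *A symmetric half positive semi-definite matrix with at most two positive eigenvalues is the sum of a positive semi-definite matrix of rank at most two and a non-negative matrix.*

The case of one positive eigenvalue is known (Jargalsaikhan, 2013). Two cannot be replaced by three, because Horn's matrix has eigenvalues $1$, $1+\sqrt5$ (twice), and $1-\sqrt5$ (twice).

### 4.2 THE PAIRWISE TEST

**Definition 4 (pairwise test)** *A square matrix $\mathbf D$ passes the pairwise test if, for all $i$ and $j$,*
$$D_{ii}\le0\qquad\text{and}\qquad D_{ij}+D_{ji}\le2\sqrt{D_{ii}D_{jj}}.$$

The diagonal inequalities are the original product synergy, in which $x$ is instantiated. The remaining inequalities are exactly what must be added when it is not.

**Theorem 2 (product synergy)** *Let $\mathbf D=\mathbf u\mathbf v^T-\mathbf w\mathbf z^T$, where the four vectors are non-negative. The following are equivalent:*

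1. *$-\mathbf D$ is half positive semi-definite.*
2. *$\mathbf D$ passes the pairwise test.*
3. *$-(\mathbf D+\mathbf D^T)$ is the sum of a positive semi-definite matrix of rank at most two and a non-negative matrix.*

The form of $\mathbf D$ matters. The $3\times3$ matrix with $-1$ on the diagonal and $1$ elsewhere satisfies the second statement but not the first.

The proof rests on the following lemma. Its argument is of a kind familiar from fractional programming (see Konno & Yajima, 1992). Mixtures of two $2\times2$ tables, to which it reduces our problem, were studied by Good and Mittal (1987).

**Lemma 2 (edges)** *Let $U,V,W,Z$ be affine functions that are non-negative on a polytope. If $UV>WZ$ somewhere on the polytope, then $UV>WZ$ somewhere on a face of dimension at most one.*

### 4.3 INTERCAUSAL REASONING

**Definition 5 (elementary quantification)** *A table is elementary if all its rows are deterministic, except possibly one row that gives positive probability to two outcomes. A quantification is elementary if all its tables are.*

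**Definition 6 (linked graph)** *For a non-empty $J\subseteq\{x^1,\dots,x^k\}$, let $G_J$ be obtained from $G$ by deleting those $x^i$ that are not in $J$. We call $G$ linked if every $G_J$ has a node from which all members of $J$ can be reached by directed paths, possibly of length zero.*

The graph is linked if $k=1$, if every two $x^i$ are joined by an arc, or if all $x^i$ have a common parent. It is not linked if it consists of two or more isolated nodes, or of the chain $x^1\to x^2\to x^3$.

**Theorem 3 (intercausal reasoning)** *Let $G$ be any ancestor graph and $e$ any evidence.*

1. *$S^-_G(a,b|e)$ holds if and only if (1) holds for every synergy matrix and every elementary quantification.*
2. *If all synergy matrices pass the pairwise test, then $S^-_G(a,b|e)$ holds. If $G$ is linked, the converse is also true.*
3. *If $G$ is not linked, there is a table for $c$, with $a,b,c$ binary, for which $S^-_G(a,b|C)$ holds and the pairwise test fails.*

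Part 1 leaves finitely many polynomial inequalities with one real parameter per node, however large the tables are. Parts 2 and 3 show that merging the ancestors loses nothing precisely when $G$ is linked. Already for $k=1$, the case of Druzdzel and Henrion's theorem, part 2 replaces a condition on all distributions by a closed formula.

### 4.4 INTERCAUSAL REASONING WITH INDIRECT EVIDENCE

Let $c$ have outcomes $c_1>\dots>c_{n_c}$. Call $e$ *positive* if $Pr(e|c_1)\ge\dots\ge Pr(e|c_{n_c})$. This is what a qualitative network tells us when $S^+(c,d)$ holds and the highest outcome of $d$ is observed.

Let $U_l,V_l,W_l,Z_l$ be the values of $U,V,W,Z$ for the event $c\ge c_l$. Define the $n_c\times n_c$ matrix $\mathbf F(\mathbf p)$ by
$$F_{lm}=U_lV_m-W_lZ_m.$$

**Theorem 4 (indirect evidence)** *Consider the property that $S^-_G(a,b|e)$ holds for all positive $e$.*

1. *It holds if and only if $\mathbf F(\mathbf p)$ passes the pairwise test for all $a_1>a_2$, $b_1>b_2$, and all $\mathbf p$ produced by elementary quantifications. For linked $G$, $\mathbf p$ may instead range over the distributions supported on at most two outcomes.*
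2. *It implies $Y^-(\{a,b\},c)$. If $a$ and $b$ influence $c$ with the same sign, it is equivalent to $Y^-(\{a,b\},c)$.*
3. *For binary $c$, it is equivalent to $Y^-(\{a,b\},c)$ together with $S^-_G(a,b|C)$.*

Negative evidence is covered by reversing the order of the outcomes of $c$, which exchanges $Y^-$ and $Y^+$. Part 3 shows that, for linked $G$, the sufficient condition in Theorem 4 of Druzdzel and Henrion (1993) is also necessary.

For non-binary $c$, it is not enough to apply the binary condition to each event $c\ge c_l$. Let $c$ have three outcomes and ignore $x$. Let $c_1$ have probability $1/2$ given $B$ and $0$ given $\overline B$. Let $c_3$ have probability $1/2$ given $A$ and $0$ given $\overline A$. Every event $c\ge c_l$ then has zero additive and zero product synergy. Yet evidence with likelihoods $(1,1/2,0)$ gives $UV=1/4>3/16=WZ$.

### 4.5 COMPLEXITY OF INTERCAUSAL REASONING

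Let the table of $c$ be given explicitly, with $N$ rational entries, and let $L$ be the length of the input in bits. The Exponential Time Hypothesis (Impagliazzo & Paturi, 2001) implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 5 (complexity)** *Consider deciding $S^-_G(a,b|c_0)$.*

1. *For linked $G$, $O(N^2)$ arithmetic operations and comparisons suffice.*
2. *For $G$ without arcs, time $L^{O(\log\log L)}$ suffices. Under the Exponential Time Hypothesis, time $L^{o(\log\log L)}$ does not, even if all variables are binary and all influences on $c$ are positive.*
3. *With $G$ part of the input, the problem is coNP-hard, even if $G$ has no nodes besides $x^1,\dots,x^k$.*

*The two upper bounds also hold for the property in Theorem 4.*

Under the hypothesis, then, the problem for independent ancestors is neither polynomial nor coNP-hard. In particular, no definition of product synergy that can be checked in polynomial time is exact for them.

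## 5 NOISY-MAX DISTRIBUTIONS

In a Noisy-MAX gate (Díez, 1993), $c$ is the largest of the independent contributions of its causes, so
$$Pr(c\le c_l|abx)=\alpha_l(a)\beta_l(b)\gamma_l(x).$$
Assume that $\alpha_l$ and $\beta_l$ are non-increasing and that $\gamma_l>0$. Both influences are then positive. The additive synergy is negative, because
$$(\alpha_l(a_1)-\alpha_l(a_2))(\beta_l(b_1)-\beta_l(b_2))\ge0.$$
By Theorem 4, all positive evidence produces explaining away, for every ancestor graph.

For negative evidence we form $\mathbf F$ from the events $c\le c_l$. Its diagonal is zero, and $F_{lm}+F_{ml}$ is a positive multiple of
$$\big(\alpha_l(a_1)\alpha_m(a_2)-\alpha_l(a_2)\alpha_m(a_1)\big)\big(\beta_l(b_1)\beta_m(b_2)-\beta_l(b_2)\beta_m(b_1)\big).$$
All negative evidence therefore produces a positive intercausal influence exactly when all these products are non-negative. For binary $c$ they are, as Druzdzel and Henrion found for Noisy-OR gates. For three outcomes they need not be. Take $\alpha(a_1)=(1,\frac12,\frac14)$, $\alpha(a_2)=(1,1,1)$, $\beta(b_1)=(1,\frac12,\frac12)$, and $\beta(b_2)=(1,1,\frac12)$. The product for $l=2$, $m=3$ is $-1/16$.

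## 6 CONCLUSION

Product synergy II can be checked on pairs of outcomes, and it characterizes explaining away exactly when the ancestor graph is linked. For other graphs there is an exact condition with one parameter per node, but under standard hypotheses it cannot in general be checked in polynomial time. Both conditions extend to indirect evidence for a multi-valued effect.

We have left the tables of the ancestors unrestricted and assumed that the ancestors are independent of $a$ and $b$. If signs are imposed on the arcs of $G$, our conditions remain sufficient. We have not determined when they remain necessary.

## APPENDIX: PROOFS

**Lemma 1 (cross products)**

**Proof:** By Bayes' theorem, $Pr(b\ge b_0|a_1e)-Pr(b\ge b_0|a_2e)$, when defined, has the sign of
$$\sum_{b_1\ge b_0>b_2}Pr(b_1)Pr(b_2)\big[Pr(e|a_1b_1)Pr(e|a_2b_2)-Pr(e|a_2b_1)Pr(e|a_1b_2)\big].$$
Each bracket equals $UV-WZ$, so (1) is sufficient. If a bracket is positive, take uniform priors on $\{a_1,a_2\}$ and $\{b_1,b_2\}$, and take $b_0=b_1$. Both conditional probabilities are defined because $U,V>0$, and their difference is positive. □

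**Lemma 2 (edges)**

**Proof:** Let $UV>WZ$ at a point $q$. Then $U,V>0$ at $q$, and we can choose $t>0$ such that $f=U-tW$ and $g=tV-Z$ are both positive there.

Intersect the polytope with the set $\{f=f(q)\}$, and let $q'$ be a vertex of the intersection at which $g$ is largest. The point $q'$ lies on a face of the original polytope of dimension at most one. Otherwise it would lie in the relative interior of a face of dimension at least two, and so inside a segment on which $f$ is constant.

At $q'$ we have $U>tW\ge0$ and $tV>Z\ge0$. Multiplying gives $UV>WZ$. □

**Theorem 1 (half positive semi-definiteness)**

**Proof:** We describe the entries by angles, a device also used by Hildebrand (2012). Inequality (3) below is a form of the reverse triangle inequality of Lorentzian geometry.

By the spectral theorem, the $n\times n$ matrix has entries $M_{ij}=y_i\cdot y_j-\eta_i\cdot\eta_j$ with $y_i\in\mathbb R^2$ and $\eta_i\in\mathbb R^n$. Write $y(\mathbf p)=\sum p_iy_i$ and $\eta(\mathbf p)=\sum p_i\eta_i$. The hypothesis says that $|\eta(\mathbf p)|\le|y(\mathbf p)|$ for $\mathbf p\ge0$. An index with $y_i=0$ gives a zero row and can be discarded.

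The matrices with the required decomposition form a closed set, because the diagonal of the positive semi-definite part is bounded by that of the sum. We may therefore replace each $\eta_i$ by $(1-\varepsilon)\eta_i$ and assume that
$$\mathbf p\ge0,\quad y(\mathbf p)\ne0\quad\Longrightarrow\quad\mathbf p^T\mathbf M\mathbf p>0.\tag{2}$$
After a positive diagonal scaling, $M_{ii}=1$ for all $i$, and hence $M_{ij}\ge-1$.

Suppose first that the $y_i$ lie in no closed half-plane bounded by a line through the origin. They then generate $\mathbb R^2$ as a cone, so $-\sum y_i$ is a non-negative combination of them. Thus $y(\mathbf p)=0$ for a strictly positive $\mathbf p$. This $\mathbf p$ minimizes the quadratic form at an interior point of the orthant. Hence $\mathbf M$ is itself positive semi-definite, and its rank is at most two.

Otherwise, rotate and renumber so that the $y_i$ have arguments $0\le\theta_1\le\dots\le\theta_n\le\pi$. Put $d_{ij}=\arccos\min(M_{ij},1)$. If $\theta_i=\theta_j$, then $d_{ij}=0$, because
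$$M_{ij}\ge\sqrt{(1+|\eta_i|^2)(1+|\eta_j|^2)}-|\eta_i||\eta_j|\ge1.$$
We claim that
$$i<j<l,\quad d_{ij}>0,\quad d_{jl}>0\quad\Longrightarrow\quad d_{il}\ge d_{ij}+d_{jl}.\tag{3}$$

Put $\alpha=d_{ij}$ and $\beta=d_{jl}$. We have $\theta_i<\theta_j<\theta_l$, so $y_j$ lies in the open upper half-plane. By (2), the form is positive at every $\mathbf p\ge0$ with $p_j>0$. Applying this to $\mathbf e_i+\mathbf e_j$ and $\mathbf e_j+\mathbf e_l$ shows that $\alpha,\beta<\pi$.

For real $s,t,\kappa$ and $\mathbf q=s\mathbf e_i-\kappa\mathbf e_j+t\mathbf e_l$, expansion gives
$$\mathbf q^T\mathbf M\mathbf q=(\kappa-s\cos\alpha-t\cos\beta)^2+(s\sin\alpha-t\sin\beta)^2+2st\big(M_{il}-\cos(\alpha+\beta)\big).\tag{4}$$
First take
$$s=\frac{\sin(\theta_l-\theta_j)}{|y_i|},\qquad t=\frac{\sin(\theta_j-\theta_i)}{|y_l|},\qquad\kappa=\frac{\sin(\theta_l-\theta_i)}{|y_j|}.$$
Then $s,t>0$ and $y(\mathbf q)=0$. The left side of (4) is therefore non-positive, and $M_{il}\le\cos(\alpha+\beta)$.

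If $\alpha+\beta>\pi$, take instead $s=\sin\beta$, $t=\sin\alpha$, and $\kappa=\sin(\alpha+\beta)<0$. Both squares in (4) vanish, so $\mathbf q^T\mathbf M\mathbf q\le0$. This is impossible, since $\mathbf q\ge0$ and $q_j>0$. Hence $\alpha+\beta\le\pi$, and (3) follows.

Now put $\phi_j=\max_{i\le j}d_{ij}\in[0,\pi]$, and let $j<l$. If $d_{jl}>0$, then $\phi_l\ge\phi_j+d_{jl}$. This is immediate when $\phi_j=0$ and follows from (3) otherwise. Consequently $\cos(\phi_l-\phi_j)\le M_{jl}$. If $d_{jl}=0$, the same inequality holds because $M_{jl}\ge1$.

The matrix with entries $\cos(\phi_j-\phi_l)$ is the Gram matrix of unit vectors in the plane, and subtracting it from $\mathbf M$ leaves a non-negative matrix. □

**Theorem 2 (product synergy)**

**Proof:** Apply Lemma 2 to the simplex of all distributions $\mathbf p$. Statement 1 is then equivalent to (1) for distributions supported on at most two outcomes, that is, to
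$$D_{ii}s^2+(D_{ij}+D_{ji})st+D_{jj}t^2\le0\quad\text{for all }i,j\text{ and all }s,t\ge0.$$
This requires a non-positive diagonal. Given such a diagonal, divide by $st$ and use
$$\inf_{s,t>0}\big(|D_{ii}|s/t+|D_{jj}|t/s\big)=2\sqrt{D_{ii}D_{jj}}.$$
The result is the pairwise test, so statements 1 and 2 are equivalent.

Statement 3 clearly implies statement 1. For the converse, the identity
$$4(WZ-UV)=(W+Z)^2+(U-V)^2-(W-Z)^2-(U+V)^2$$
shows that $-(\mathbf D+\mathbf D^T)$ has at most two positive eigenvalues. Theorem 1 applies. □

**Theorem 3 (intercausal reasoning)**

**Proof:** *Part 1.* By Lemma 1, it suffices to turn a quantification with $UV>WZ$ into an elementary one. Fix all tables but one. The remaining table ranges over a product of simplices, one for each row. Each joint probability of the nodes of $G$ contains exactly one factor from this table, so $U,V,W,Z$ are non-negative affine functions of it.

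The faces of dimension at most one of this product consist of elementary tables. By Lemma 2, we can make the table elementary while keeping $UV>WZ$. Do this for each node in turn.

*Part 2.* Sufficiency follows from Theorem 2 and Lemma 1. For necessity, it is enough to show that a linked graph produces every distribution supported on two outcomes $x'\ne x''$.

Let $J$ be the set of predecessors on which $x'$ and $x''$ differ. Since $G$ is linked, $G_J$ contains a tree, directed away from its root, that includes all of $J$. For each node of the tree, choose two distinct outcomes and call them first and second. For members of $J$, these are their values in $x'$ and $x''$ respectively.

Let the root take its first outcome with probability $s$ and its second with probability $1-s$. Let every other node of the tree take its first outcome when its parent in the tree does, and its second otherwise. Make all remaining nodes constant, giving each $x^i\notin J$ its common value in $x'$ and $x''$. Then $Pr(x')=s$ and $Pr(x'')=1-s$.

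*Part 3.* We use the inequality of Finner (1992). Suppose that each of the events $E_1,\dots,E_m$ is determined by a subset of a family of independent random variables, and that each variable belongs to at most $r$ of these subsets. Then
$$Pr(E_1\cap\dots\cap E_m)\le\prod_iPr(E_i)^{1/r}.$$
The principle that perfect correlation requires a common ancestor is due to Steudel and Ay (2015). Finner's inequality was applied to networks by Renou et al. (2019).

Let $J$ violate Definition 6, and put $m=|J|$. Necessarily $m\ge2$. Choose outcomes $x'$ and $x''$ that differ exactly on $J$, and put $\kappa=2^{-m/(m-1)}<1/2$. Let $Pr(C|ABx)$ be the indicator of $x=x'$, and let $Pr(C|\overline A\,\overline Bx)$ be the indicator of $x=x''$. Let the other entries be $\kappa$. Then
$$UV-WZ=Pr(x')Pr(x'')-\kappa^2.$$
This is positive for the uniform distribution on $\{x',x''\}$, so the pairwise test fails.

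Now take any quantification of $G$. Delete the tables of the $x^i\notin J$. In the other tables, fix these variables at their common values in $x'$ and $x''$. This defines a distribution $Q$ on $G_J$. The deleted factors are at most one, so
$$Pr(x')\le Q(x'_J),\qquad Pr(x'')\le Q(x''_J),$$
where the subscript denotes restriction to $J$.

Realize $Q$ by making each node a function of its parents and of its own independent random variable. By the choice of $J$, each of these variables affects at most $m-1$ members of $J$. For $y\in J$, let $y'\ne y''$ be its values in $x'$ and $x''$. Two applications of Finner's inequality give
$$Pr(x')Pr(x'')\le\prod_{y\in J}\big(Q(y')Q(y'')\big)^{1/(m-1)}\le4^{-m/(m-1)}=\kappa^2.$$
By Lemma 1, $S^-_G(a,b|C)$ holds. □

**Theorem 4 (indirect evidence)**

**Proof:** *Part 1.* Write $n=n_c$. Put $t_l=Pr(e|c_l)-Pr(e|c_{l+1})$ for $l<n$, and $t_n=Pr(e|c_n)$. Positive evidence gives $\mathbf t\ge0$, and every $\mathbf t\ge0$ arises in this way up to a positive factor. Summation by parts gives $U=\sum_lt_lU_l$, and likewise for $V$, $W$, and $Z$. Hence
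$$UV-WZ=\mathbf t^T\mathbf F(\mathbf p)\,\mathbf t.$$
By Theorem 3, the property holds if and only if this is non-positive for all $\mathbf t\ge0$ and all $\mathbf p$ in the stated range. For fixed $\mathbf p$, the matrix $\mathbf F(\mathbf p)$ has the form required in Theorem 2. The condition on $\mathbf t$ is therefore the pairwise test.

*Part 2.* The event $c\ge c_n$ is certain, so $F_{nn}=0$. The test then requires
$$F_{ln}+F_{nl}=U_l+V_l-W_l-Z_l\le0.\tag{5}$$
Every point mass $\mathbf p$ comes from an elementary quantification, and for point masses (5) is $Y^-(\{a,b\},c)$.

Conversely, assume $Y^-(\{a,b\},c)$. By linearity, $U+V\le W+Z$ for every $\mathbf p$ and every positive $e$. If the influences have the same sign, linearity also gives $(U-W)(U-Z)\ge0$. Therefore
$$WZ-UV=(U-W)(U-Z)+U(W+Z-U-V)\ge0.$$
This step applies to mixtures a relation between the two synergies of the kind discussed by Wellman and Henrion (1993).

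*Part 3.* For $n=2$, the test consists of (5) and $F_{11}\le0$. As $\mathbf p$ varies, the former is equivalent to $Y^-(\{a,b\},c)$ and the latter to $S^-_G(a,b|C)$. □

**Theorem 5 (complexity)**

**Proof:** *Part 1.* The pairwise tests comprise $O(n_a^2n_b^2n_x^2)$ inequalities. Each square root is removed by a sign check and squaring.

For the property in Theorem 4, first compute all $Pr(c\ge c_l|abx)$. By the proof of that theorem, both $\mathbf p$ and $\mathbf t$ can be restricted to two coordinates. This leaves $O(n_a^2n_b^2n_x^2n_c^2)=O(N^2)$ instances of one first-order formula over the reals, with two quantified variables and sixteen parameters. By the Tarski–Seidenberg theorem, that formula is equivalent to a fixed Boolean combination of polynomial inequalities in the parameters. Each instance therefore takes $O(1)$ operations.

*Part 2, upper bound.* By Theorem 3, we may restrict each $x^i$ to two outcomes. Together with the choice of $a_1,a_2,b_1,b_2$, this gives at most $N^2$ cases. Each asks whether a polynomial of degree at most $2k$ is positive somewhere on $[0,1]^k$.

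An existential sentence over the reals with $k$ variables and $r$ polynomials of degree at most $d$, having integer coefficients of $\tau$ bits, can be decided in time $\tau^{O(1)}(rd)^{O(k)}$ (Renegar, 1992). Since $k\le\log_2L$, the total time is $L^{O(1)}k^{O(k)}=L^{O(\log\log L)}$. For the property in Theorem 4, we also choose two coordinates of $\mathbf t$, which adds one variable.

*Part 2, lower bound.* Take a 3-CNF formula with $\nu$ variables and no repeated clauses. Let $m\ge2$ be the least power of two with $m\log_2m\ge\nu$. Then $m\log m=O(\nu)$. We construct a table with $k=7m$ in four steps. A polynomial is called multilinear if it has degree at most one in each variable.

*Step 1: a polynomial with a gap.* Add dummy variables and divide the variables into $m$ blocks of size $\log_2m$. Such grouping is standard in lower bounds of this type (Lokshtanov, Marx & Saurabh, 2018). Number the assignments to each block $1,\dots,m$.

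A *forbidden pattern* $\sigma$ consists of a clause and of assignments $\sigma_j$ to the at most three blocks $j$ that it meets, under which the clause is false. For $t\in\mathbb R^m$, put
$$P(t)=\sum_\sigma\ \prod_{j\text{ in }\sigma}\ \prod_{r\in\{1,\dots,m\}\setminus\{\sigma_j\}}4(t_j-r)^2.$$
The degree of $P$ is at most $6m$. At the point encoding a satisfying assignment, every summand vanishes.

If the formula is unsatisfiable, then $P\ge1$ on $\mathbb R^m$. To see this, round each $t_j$ to a nearest element of $\{1,\dots,m\}$. The rounded point agrees with some forbidden pattern, and every factor of that summand is at least one.

*Step 2: a multilinear representation.* We use the interpolation scheme of Chung and Yao (1977). For $i=1,\dots,k$, let
$$\ell_i(t)=i^m+t_1i^{m-1}+\dots+t_m,$$
and write $\ell=(\ell_1,\dots,\ell_k)$. For an $m$-element set $I\subseteq\{1,\dots,k\}$, let $t^I$ list the non-leading coefficients of the monic polynomial whose roots are the elements of $I$. Then $\ell_i(t^I)=0$ exactly when $i\in I$.

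The polynomial $\pi_I=\prod_{i\notin I}\ell_i$ has degree $6m$. It is non-zero at $t^I$ and vanishes at every other $t^{I'}$, so the $\pi_I$ are linearly independent. There are $\binom{7m}{m}$ of them, which is the dimension of the space of polynomials of degree at most $6m$ in $m$ variables. They are therefore a basis. Consequently the multilinear polynomial
$$H(y)=\sum_I\gamma_I\prod_{i\notin I}y_i,\qquad\gamma_I=P(t^I)/\pi_I(t^I),$$
satisfies $H(\ell(t))=P(t)$.

*Step 3: a quadratic penalty.* For $y\in\mathbb R^k$, the Vandermonde system $\ell_i(t)=y_i$, $i\le m$, has a unique solution $t(y)$. The map $\Pi(y)=\ell(t(y))$ is affine and fixes the image of $\ell$. Choose integers $1\le R\le R'$, with $m^{O(1)}$ bits, such that
$$\ell(\{1,\dots,m\}^m)\subseteq[-R,R]^k,\qquad\Pi([-R,R]^k)\subseteq[-R',R']^k.$$
On the larger box, the gradient of $H$ has Euclidean norm at most $K=k(R')^k\sum_I|\gamma_I|$. Put
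$$\Phi(y)=\tfrac12-H(y)-K^2|y-\Pi(y)|^2.$$
If $t$ encodes a satisfying assignment, then $\Phi(\ell(t))=1/2$.

If the formula is unsatisfiable, let $y\in[-R,R]^k$ and $\delta=K|y-\Pi(y)|$. Then $H(y)\ge H(\Pi(y))-\delta\ge1-\delta$, and so
$$\Phi(y)\le-\tfrac12+\delta-\delta^2\le-\tfrac14.$$
Substitute $y_i=R(2s_i-1)$. The formula is satisfiable if and only if $\Phi$ is positive for some $s\in[0,1]^k$.

*Step 4: the table.* As a polynomial in $s$, $\Phi$ is multilinear apart from terms $\mu_is_i^2$. Put $f=\sum\mu_is_i$ and $g=\sum s_i$, so that $h=\Phi-fg$ is multilinear. The four polynomials
$$\tilde U=1+\varepsilon f,\qquad\tilde V=1+\varepsilon g,\qquad\tilde W=1+\varepsilon(f+g)-\varepsilon^2h,\qquad\tilde Z=1$$
are multilinear and satisfy $\tilde U\tilde V-\tilde W\tilde Z=\varepsilon^2\Phi$. Take $\varepsilon=1/(2+2\Sigma)$, where $\Sigma$ is the sum of the absolute values of the coefficients of $f$, $g$, and $h$. All four polynomials then lie in $[1/2,3/2]$ on the unit cube.

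For $x\in\{0,1\}^k$, let the entries of $\mathbf u,\mathbf v,\mathbf w,\mathbf z$ be half the values of $\tilde U,\tilde V,\tilde W,\tilde Z$ at $x$. If the $x^i$ are independent with $Pr(x^i=1)=s_i$, multilinearity gives $UV-WZ=\varepsilon^2\Phi/4$. Thus $S^-_G(a,b|C)$ holds if and only if the formula is unsatisfiable.

To make the influences positive, multiply each $Pr(C|abx)$ by $4^{-j}$, where $j$ is the number of false variables among $a,b,x^1,\dots,x^k$. The entries were in $[1/4,3/4]$, so the new table is increasing in every variable. The new value of $UV-WZ$ at $s$ is a positive multiple of the old value at $s'$, where $s_i'=4s_i/(1+3s_i)$. This map is a bijection of the cube, so the answer is unchanged.

The construction uses $2^{O(m)}$ operations on rationals of $2^{O(m)}$ bits, and $2^k\le L\le2^{O(m)}$. An algorithm with running time $L^{o(\log\log L)}$ would therefore decide 3-SAT in time $2^{o(m\log m)}=2^{o(\nu)}$.

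*Part 3.* We encode the standard two-prover test for 3-colorability. Let $\Gamma$ be a graph, padded with isolated vertices so that it has $2^h$ vertices, $h\ge1$. Let $G$ have two groups of $h$ binary roots, which name vertices $i$ and $j$ of $\Gamma$. Add two three-valued nodes: $\alpha$, whose parents are the first group, and $\beta$, whose parents are the second. All these nodes are predecessors of $c$.

Let $\mathbf u$ indicate that all roots are true, and let $\mathbf v$ indicate that all are false. Let every entry of $\mathbf z$ be one. Let $\mathbf w$ indicate that either $i=j$ and $\alpha\ne\beta$, or $ij$ is an edge and $\alpha=\beta$. The table has size $O(4^h)$. If the roots are true with probabilities $s_r$, then $UV=\prod_rs_r(1-s_r)$.

If $\Gamma$ has a proper 3-coloring, take uniform roots and let $\alpha$ and $\beta$ be the colors of $i$ and $j$. Then $WZ=0<UV$.

Suppose that $\Gamma$ has no such coloring. For any deterministic tables of $\alpha$ and $\beta$, some pair $(i,j)$ makes the indicator $\mathbf w$ equal to one: either the two tables disagree at a vertex, or they define a coloring with a monochromatic edge. Every pair $(i,j)$ has probability at least $\prod_rs_r(1-s_r)$, so $W\ge UV$. General tables are mixtures of deterministic ones, so $WZ\ge UV$ for every quantification.

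Hence $S^-_G(a,b|C)$ holds if and only if $\Gamma$ is not 3-colorable. □

## References

Carter, J. S. (2022). A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Chung, K. C., & Yao, T. H. (1977). On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*, 14, 735–743.

de Campos, C. P., & Cozman, F. G. (2005). Belief updating and learning in semi-qualitative probabilistic networks. *Proc. UAI*, 153–160.

Diananda, P. H. (1962). On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58, 17–25.

Díez, F. J. (1993). Parameter adjustment in Bayes networks: The generalized noisy OR-gate. *Proc. UAI*, 99–105.

Druzdzel, M. J., & Henrion, M. (1993). Intercausal reasoning with uninstantiated ancestor nodes. *Proc. UAI*, 317–325. arXiv:1303.1492.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1893–1901.

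Good, I. J., & Mittal, Y. (1987). The amalgamation and geometry of two-by-two contingency tables. *Ann. Statist.*, 15, 694–711.

Hall, M., & Newman, M. (1963). Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59, 329–339.

Henrion, M., & Druzdzel, M. J. (1991). Qualitative propagation and scenario-based explanation of probabilistic reasoning. *Uncertainty in Artificial Intelligence 6*. arXiv:1304.1082.

Hildebrand, R. (2012). The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.*, 437, 1538–1547.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *J. Comput. System Sci.*, 62, 367–375.

Jargalsaikhan, B. (2013). Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electron. J. Linear Algebra*, 26, 754–761.

Konno, H., & Yajima, Y. (1992). Minimizing and maximizing the product of linear fractional functions. In *Recent Advances in Global Optimization*. Princeton University Press.

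Lokshtanov, D., Marx, D., & Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47, 675–702.

Murty, K. G., & Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming*, 39, 117–129.

Nguyen, T. Q., Dafoe, A., & Ogburn, E. L. (2019). The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods*, 8. arXiv:1609.00606.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13, 255–299.

Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., & Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.*, 123, 070403.

Steudel, B., & Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy*, 17, 2304–2327.

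Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44, 257–303.

Wellman, M. P., & Henrion, M. (1993). Explaining "explaining away." *IEEE Trans. Pattern Anal. Mach. Intell.*, 15, 287–292.
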